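# How Short Can Training Be When Learning to Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy for horizon $n$ can be learned from problem instances sampled from an unknown prior. We ask whether this remains possible when each instance is seen for only $\ell \ll n$ rounds. For $K$-armed Bernoulli bandits with an arbitrary prior, we determine the shortest sufficient $\ell$ up to universal constants. To come within $O(1)$ of the Bayes optimal reward, it is $\Theta(\sqrt{n\log n})$ when training reveals the rewards of all arms, and $\Theta(\sqrt{n(K+\log n)})$ when it reveals only the rewards of pulled arms. Above these thresholds, the required numbers of instances are $n^{\Theta(n/\ell)}$ and $\exp[\Theta(n(K+\log n)/\ell)]$, up to the log-size of the policy class. Below $c\sqrt n$ and $c\sqrt{Kn}$ rounds, respectively, unlimited training data improve on no training by at most a constant factor in the worst case. For general bounded rewards, the training horizon must be linear in $n$.

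## 1 Introduction

In a *Bayesian bandit*, an agent faces a random problem instance and tries to collect a high reward over $n$ rounds. The right amount of exploration depends on both the prior over instances and the horizon. Boutilier et al. [4] proposed to learn it from data. Their algorithm, GradBand, samples instances from the prior and improves a parameterized policy by gradient ascent.

Two features of that work lead to our question. First, GradBand never needs the arm means. It uses only a $K\times n$ *table* of realized rewards from each instance, including the rewards of arms that were not pulled. Second, its recurrent policies are trained by a curriculum, at horizon $20$ and then at horizon $200$. The short tables serve only as a warm start. *Do the short tables already determine how to explore at the long horizon? And does it matter that they show all arms?*

For a parametric prior, a few rounds per instance can identify the parameters. For an arbitrary prior, short tables identify only low-order moments, while the $n$-round reward depends on moments up to order $n$. Nevertheless, we show that tables of length about $\sqrt n$ suffice, for any number of arms. With ordinary bandit feedback, the answer becomes about $\sqrt{Kn}$.

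For a single coin, the link between $n$ flips and moments of order $\sqrt n$ is known [3], as is the accuracy with which a prior can be estimated from few flips [14, 15]. Bandits add two difficulties. A policy splits its pulls among many arms adaptively, and a direct arm-by-arm use of single-coin bounds loses factors exponential in $K$. Moreover, information costs reward. A feature of the prior that is hard to estimate matters only if a good policy would pay to use it.

We make three contributions. First, we turn a short table into a weighted $n$-round rollout of any policy, which can be used inside GradBand. Second, we show that the expected output of any adaptive procedure with $n$ pulls of $K$ arms is close to a polynomial of total degree $O(\sqrt{Kn})$. Third, we prove matching lower bounds for all learners, using priors in which the hidden information is worth its cost.

## 2 Setting

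Let $2\le K\le n$. A *problem instance* is a vector $\mu\in[0,1]^K$. Given $\mu$, all rewards are independent and those of arm $i$ are $\mathrm{Ber}(\mu_i)$. A *prior* $\mathcal P$ is any distribution on $[0,1]^K$, so the means may be dependent. A *policy* $\pi$ maps histories to distributions over arms. Its expected $n$-round reward is $r(\mu;\pi)$ and its *Bayes reward* is $r(\mathcal P;\pi)=\mathbb E_{\mu\sim\mathcal P}[r(\mu;\pi)]$.

A *learner* visits $m$ independent instances from $\mathcal P$, one after another, for $\ell$ rounds each. We consider two kinds of training data.

- **Tables:** The learner sees $\ell$ rewards of every arm, as in GradBand.
- **Episodes:** The learner makes $\ell$ pulls and sees their rewards. Each pull may depend on everything seen so far.

The learner then outputs any $n$-round policy $\hat\pi$. The *minimax excess regret* against a policy class $\Pi$ is
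$$
\mathcal E(\Pi)=\inf_{\text{learner}}\ \sup_{\mathcal P}\ \Big(\max_{\pi\in\Pi}r(\mathcal P;\pi)-\mathbb E[r(\mathcal P;\hat\pi)]\Big).
$$
Let $\Pi_*$ be the class of deterministic policies that depend only on the numbers of ones and zeros seen from each arm. By backward induction, it contains a Bayes optimal policy for every prior. Hence $\mathcal E(\Pi)\le\mathcal E(\Pi_*)$ for all $\Pi$. Its size satisfies $\log|\Pi_*|\le (n+1)^{2K}\log K$.

An episode can be simulated from a table, so lower bounds for tables also hold for episodes. The letters $c$ and $C$ denote positive universal constants, which may differ between statements.

## 3 Training Horizon

Our main result characterizes both the length and the number of training instances.

**Theorem 1.** *Let $\kappa=\log n$ for tables and $\kappa=K+\log n$ for episodes. Let $1\le\ell\le cn$.*

*(a) For any finite class $\Pi$, if $\ell\ge C\sqrt{\kappa n}$ and $m\ge \exp[C\kappa n/\ell]\log(2|\Pi|)$, then $\mathcal E(\Pi)\le 1/n$.*

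*(b) If $\ell\le c\sqrt{\kappa n}$ or $m\le\exp[c\kappa n/\ell]$, then $\mathcal E(\Pi)\ge cn^{1/3}$ for some class $\Pi$ of at most $C$ policies.*

The proof is in Appendix A. With $\Pi=\Pi_*$ and enough instances, the theorem says that $\sqrt{\kappa n}$ is the threshold for learning a Bayes optimal policy. For a class of constant size, the two conditions combine into
$$
\ell\cdot\min\{\ell,\log m\}\ \gtrsim\ \kappa n .
$$
Thus polynomially many tables extend the horizon by any constant factor, and exponentially many extend it almost quadratically. With episodes, even a large constant factor requires $e^{\Omega(K)}$ instances.

Slightly below the threshold, training loses almost all of its worst-case value.

**Theorem 2.** *Let $\kappa_0=1$ for tables and $\kappa_0=K$ for episodes. Let $1\le \ell\le cn$. If $\ell\le c\sqrt{\kappa_0 n}$ or $m\le\exp[c\kappa_0n/\ell]$, then $\mathcal E(\Pi)\ge c\sqrt{Kn}$ for some class $\Pi$ of at most $C$ policies.*

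The proof is in Appendix B. The bound is tight, because the untrained algorithm MOSS has regret at most $49\sqrt{Kn}$ in every instance [1].

Boutilier et al. allow arbitrary reward distributions on $[0,1]$, although most of their experiments are Bernoulli. In that generality, short training fails.

**Proposition 3.** *Suppose that instances may assign any finitely supported distribution on $[0,1]$ to each arm. If $\ell+1\le n/8$, then for every $m$ and every learner from tables, there is a prior under which the expected reward of the learned policy is at least $\sqrt{Kn}/100$ below the Bayes optimal reward.*

The proof is in Appendix C. The next three sections present the tools behind Theorems 1 and 2.

## 4 Learning from Tables

We estimate the $n$-round objective directly, instead of optimizing the $\ell$-round one. For a binary string $x$ with $a$ ones and $b$ zeros, let $|x|=a+b$ and $p_u(x)=u^a(1-u)^b$. Let $x_i$ be the string of rewards of arm $i$ in a history $h$, and let $\pi(h)$ be the product of the probabilities with which $\pi$ chooses the arms in $h$. The probability of $h$ is $\pi(h)\prod_i p_{\mu_i}(x_i)$. We estimate the $i$-th factor from row $Y_i$ of the table.

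Let $u(\phi)=(1+\cos\phi)/2$. The shifted Chebyshev polynomial $\chi_k$ is defined by $\chi_k(u(\phi))=\cos k\phi$. Define $c_k(x)=c_{-k}(x)$, and $U_k(v)$ for $|k|\le\ell$, by
$$
p_u(x)=\sum_{|k|\le|x|}c_k(x)\chi_k(u),\qquad \chi_k(u)=\sum_{v=0}^{\ell}U_k(v)\binom{\ell}{v}u^v(1-u)^{\ell-v}.
$$
Let $q(x)$ be the mean of $p_u(x)$ over $u\sim\mathrm{Beta}(1/2,1/2)$. Let $V_i$ be the number of ones in $Y_i$, and let $\delta_i(x)$ indicate that $x$ is a prefix of $Y_i$ padded with zeros. For an accuracy $\varepsilon$, set $\Lambda=\log(4n^3/\varepsilon)$ and
$$
\hat p_i(x)=\begin{cases}\delta_i(x), & |x|\le\ell,\\[2pt] \sum_{k^2\le 2|x|\Lambda}c_k(x)U_k(V_i), & |x|>\ell,\end{cases}
\qquad \rho_i(x)=\frac{K\delta_i(x)+q(x)}{K+1}.
$$

> **Algorithm 1:** Weighted rollout from a short table.
> 1. Build a tape for each arm $i$ independently. With probability $K/(K+1)$, it is $Y_i$ padded with zeros. Otherwise, draw $u\sim\mathrm{Beta}(1/2,1/2)$ and fill the tape with $\mathrm{Ber}(u)$ samples.
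> 2. Run $\pi$ for $n$ rounds. Each pull reveals the next entry on the tape of the pulled arm.
> 3. Output the history $H$ and the signed weight $W=\prod_i\hat p_i(x_i)/\rho_i(x_i)$.

**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $\sqrt{8n\Lambda}\le\ell\le n$. Then $|W|\le\exp[1+5n\Lambda/\ell]$. If the table is drawn from instance $\mu$, then for every policy $\pi$ and every real function $F$ of the history,*
$$
\big|\,\mathbb E[W F(H)]-\mathbb E_{\mu,\pi}[F]\,\big|\le\varepsilon\max|F|,
$$
*where $\mathbb E_{\mu,\pi}$ refers to a true $n$-round run of $\pi$ in $\mu$.*

The proof is in Appendix D. Neither bound depends on $K$. The main idea is to dominate the truncation error of each arm by a small multiple of a reward process. The errors then add up over arms, however adaptively the arms are pulled.

To use Algorithm 1 in GradBand, let $F$ be a coordinate of the score-function gradient estimate of a rollout. Multiplying that estimate by $W$ gives a nearly unbiased gradient of the $n$-round Bayes reward. The weight is computable in polynomial time.

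## 5 Learning from Episodes

Tables reveal the moments of $\mathcal P$ with degree at most $\ell$ *in each arm*. Episodes reveal only those with *total* degree at most $\ell$. So we need a different approximation.

We call $f(\mu)=\mathbb E_\mu[F]$ an *$n$-pull statistic* if $F\in[-1,1]$ is the output of a randomized procedure that adaptively makes at most $n$ pulls. It is a polynomial of total degree at most $n$. An example is $r(\mu;\pi)/n$.

**Theorem 5.** *Let $n,K,D$ be any positive integers with $D^2\ge64Kn$ and $D\ge4K$. For every $n$-pull statistic $f$ of $K$ arms, there is a polynomial $g$ of total degree at most $D$ with*
$$
|f-g|\le5^K\exp[-D^2/(32n)]\quad\text{on }[0,1]^K .
$$
*Moreover, let $w=\lfloor D/(4K)\rfloor$ and $\mathcal J=\{j\in\mathbb Z_{\ge0}^K: w\sum_i(j_i+1)\le D\}$. Then $|\mathcal J|\le(8e)^K$ and $g=\sum_{j\in\mathcal J}g_j$, where $g_j$ has degree at most $w(j_i+1)$ in $\mu_i$ and $|g_j|\le2^K$ on $[0,1]^K$.*

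The proof is in Appendix E. It groups the Chebyshev coefficients of $f$ into blocks, so that each arm costs a constant factor instead of a power of $n$.

The decomposition also gives the training design. In each episode, draw $j\in\mathcal J$ uniformly and pull arm $i$ in proportion to $j_i+1$. This design is non-adaptive and serves all policies at once. By Theorem 1(b), adaptive designs can improve only the constants.

## 6 Hard Priors

### 6.1 Two Arms

The first construction accounts for the term $\log n$ in $\kappa$. The two arms have nearly equal means, and the sign of their gap is a rapidly oscillating function of their common level. A long run learns slightly more about this sign from the level than from comparing the arms. Short tables do not reveal the phase of the oscillation.

**Theorem 6.** *Let $1\le\ell\le n/50$. For learning from tables, there is a class $\Pi$ of two policies with*
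$$
\mathcal E(\Pi)\ge c\sqrt n\,\exp\big[-C\ell\min\{\ell,\log(2m)\}/n\big].
$$

The proof is in Appendix F.

### 6.2 Many Arms

The construction for Theorem 2 splits the arms into *candidates* and $k$ *key arms*. The key arms have means $1/2\pm t_0$, with $t_0$ of order $\sqrt{k/n}$. Their signs form a codeword that points to the group of candidates containing the best arm. A policy that knows how codewords map to groups can read the key at a small fraction of the cost of searching all candidates.

Any $k/20$ signs are uniform, so the map does not affect moments of degree at most $k/20$. We then randomize the *common* amplitude $t_0$ on an event of exponentially small probability. This hides the map up to degree of order $k/t_0$, which is of order $\sqrt{kn}$, and barely changes the rewards.

## 7 Related Work

Bandit policies were learned from sampled instances by Duan et al. [6], Boutilier et al. [4], Kveton et al. [7], and Min et al. [10]. These methods train at the target horizon. Simchowitz et al. [12] bound the effect of a misspecified prior and estimate beta and Gaussian priors from exploratory episodes. Our priors are arbitrary and cannot be identified from the training data.

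The closest results concern one coin per instance. Tian et al. [14] and Vinayak et al. [15] estimate a prior from $m$ coins with $\ell$ flips each. The optimal Wasserstein error is of order $1/\ell$ when $\ell=O(\log m)$, and $1/\sqrt{\ell\log m}$ over a range of larger $\ell$. The expression $\ell\min\{\ell,\log m\}$ originates there. So does the use of Bernstein coefficients of Chebyshev polynomials. Our Lemma 8 is a variant of Lemma 4.4 in [15], without its polynomial prefactor, which we cannot afford once per arm.

Bogdanov et al. [3] show that symmetric distributions on long bit strings with equal $\ell$-bit marginals have $n$-bit marginals within $O(n^{3/2})e^{-\Omega(\ell^2/n)}$ of each other. We use their idea of Gaussian decay of Chebyshev coefficients. Taylor [13] relates the number of rolls needed to simulate a fixed function of several dice to its polynomial approximation rate, with the same square-root scaling. Our results add the tight dependence on the number of arms, the separation between tables and episodes, and lower bounds on lost reward instead of estimation error.

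Our lower bounds use moment matching by duality [8], secret sharing from polynomials [11] and from linear codes [5], and the minimax argument of Auer et al. [2].

## 8 Conclusions

Learning to explore for $n$ rounds requires about $\sqrt n$ rounds per training instance with reward tables, and about $\sqrt{Kn}$ with bandit feedback. The price of short training is a number of instances exponential in $n/\ell$.

Our results are statistical. The learner in Theorem 1 searches the whole policy class, and we do not claim that gradient ascent finds the same policy. Our constants are also too large to say anything about horizons $20$ and $200$. The exact constants remain open, as does the transition between binary and unrestricted rewards.

## Appendix A: Proof of Theorem 1

We derive the theorem from Theorems 2, 4, 5, and 6. Lemmas 7–11 are in Appendix G.

**Part (a).** Let $\varepsilon=1/(4n^2)$. Suppose that one training instance yields, for every $\pi$, an estimate $Z_\pi$ with
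$$
|Z_\pi|\le B,\qquad \big|\mathbb E[Z_\pi\mid\mu]-r(\mu;\pi)/n\big|\le\varepsilon .
$$
The learner outputs the policy in $\Pi$ with the highest average estimate. By Hoeffding's lemma and the sub-Gaussian maximal inequality, its excess regret is at most
$$
2n\big(\varepsilon+B\sqrt{2\log(2|\Pi|)/m}\big).
$$
This is at most $1/n$ when $m\ge32n^4B^2\log(2|\Pi|)$. It remains to achieve $\log B=O(\kappa n/\ell)$.

For tables, apply Theorem 4 with $F$ equal to the total reward divided by $n$. Here $\Lambda=\log(16n^5)$.

For episodes, apply Theorem 5 to $r(\mu;\pi)/n$ with $D=\lceil8\sqrt{n(K+\log(1/\varepsilon))}\rceil$. Its conditions hold because $n\ge K$, and the error is at most $5^Ke^{-2K}\varepsilon^2\le\varepsilon$. For $C$ large enough, $\lambda=\lfloor\ell/D\rfloor\ge2$.

Draw $j\in\mathcal J$ uniformly and pull arm $i$ exactly $\lambda w(j_i+1)$ times. This takes at most $\lambda D\le\ell$ pulls. Let $Z_\pi$ be $|\mathcal J|$ times the unbiased estimate of $g_j$ from Lemma 8. Then $\mathbb E[Z_\pi\mid\mu]=g(\mu)$ and
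$$
|Z_\pi|\le(8e)^K\,2^K\,4^K e^{2D/\lambda}\le(64e)^Ke^{4D^2/\ell}.
$$
Since $\ell\le n$, the logarithm of this bound is $O(\kappa n/\ell)$.

**Part (b).** For tables, and for episodes with $K\le\log n$, we have $\kappa\le2\log n$. Either hypothesis, together with $\ell\le cn$, gives $\ell\min\{\ell,\log(2m)\}\le3cn\log n$. Theorem 6 then gives the claim for small $c$. For episodes with $K>\log n$, we have $\kappa\le2K$ and Theorem 2 applies. ∎

## Appendix B: Proof of Theorem 2

We choose universal constants in this order: a large integer $L$, a large $A$, a large integer $k_0$, the value $K_0=\max\{4L,2k_0\}$, and a small $c$.

If $K<K_0$, the exponent in Theorem 6 is bounded under our hypotheses, and that theorem gives the claim. If $K>n/(2400A)^2$, we use only $\lfloor n/(2400A)^2\rfloor$ arms and give the rest mean zero. Since $K\le n$ and $n\ge1/c$, this changes $K$ by a constant factor and leaves at least $K_0$ arms. Arms of mean zero affect no step below. So assume $K_0\le K\le n/(2400A)^2$.

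### B.1 Priors

There are $M=L\lfloor K/(2L)\rfloor\ge K/4$ candidates, divided into $L$ equal groups indexed by $\mathbb Z_L$. There are $k$ key arms, where $k=k_0$ for tables and $k=\lfloor K/2\rfloor$ for episodes. Any remaining arms have mean zero. Let
$$
t_0=A\sqrt{k/n},\quad \Delta=\tfrac18\sqrt{M/n},\quad \lambda=\tfrac12+t_0,\quad r=\lfloor k/20\rfloor,\quad D=\lfloor r/(15t_0)\rfloor .
$$
Then $t_0,\Delta\le1/8$, $\Delta\ge\sqrt{K/n}/16$, and $t_0\le16A\Delta$. Also $r/(15t_0)\ge\sqrt{kn}/(600A)\ge4k$. Therefore,
$$
D\ge4k,\qquad D^2\ge\alpha kn,\qquad\text{where }\alpha=(1200A)^{-2}. \tag{1}
$$

An instance is described by a candidate $i_*$, signs $b\in\{\pm1\}^k$, and an amplitude $t\in[-1/2,1/2]$. Candidate $i_*$ has mean $\lambda+\Delta$, the other candidates have mean $\lambda$, and key arm $i$ has mean $1/2+tb_i$.

Take the distributions $(Q_a)_{a\in\mathbb Z_L}$ from Lemma 9 and the signed measure $\omega$ from Lemma 10. Define measures on $(b,t)$ by
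$$
R_a=Q_a\otimes\omega+\sum_{a'}Q_{a'}\otimes|\omega|,\qquad \nu_a=\frac{Q_a\otimes\delta_{t_0}+R_a}{Z},
$$
where $\delta_{t_0}$ is a point mass and $Z$ normalizes $\nu_a$. The measure $R_a$ is nonnegative, and its mass $Z-1$ does not depend on $a$. With $\gamma=(L+1)e^{-r}$,
$$
0\le Z-1\le\gamma,\qquad \int|t|\,dR_a\le\gamma t_0 . \tag{2}
$$
We choose $k_0$ so that Lemma 9 applies and $\gamma\le1/(800A)$ for all $k\ge k_0$.

For $s\in\mathbb Z_L$, the prior $\mathcal P_s$ draws $i_*$ uniformly and then $(b,t)\sim\nu_a$, where $a=s+\mathrm{group}(i_*)$. Let $\mathcal P_s^0$ be the same prior with $Q_a\otimes\delta_{t_0}$ in place of $\nu_a$.

### B.2 Training Does Not Reveal $s$

A monomial of total degree $j$ in the centered key means equals $t^j$ times a product of at most $j$ distinct signs. If $j\le r$, the mean of that product under $Q_a$ does not depend on $a$. If $r<j\le D$, then $\int t^j\,d(\delta_{t_0}+\omega)=0$. So all $\nu_a$ give the same mean to every polynomial of total degree at most $D$ in the key means.

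One training instance involves at most $\ell'$ pulls of key arms, where $\ell'=k_0\ell$ for tables and $\ell'=\ell$ for episodes. Fix $i_*$ and the data from earlier instances, and treat the rewards of all other arms as internal randomness. The probability of any event about the current instance's data is then an $\ell'$-pull statistic of the $k$ key arms.

Suppose that $\ell\le c\sqrt{\kappa_0n}$. Then $\ell'\le D$ by (1), and the training data have the same law for all $s$.

Suppose instead that $m\le\exp[c\kappa_0n/\ell]$. By (1) and $\ell\le cn$,
$$
D^2/\ell'\ge\alpha\kappa_0n/(3\ell)\ge128k .
$$
By Theorem 5, the probability of any such event changes with $s$ by at most
$$
2\cdot5^ke^{-D^2/(32\ell')}\le2e^{-D^2/(64\ell')}.
$$
Couple the $m$ instances one at a time. The total variation distance between the training data for any two values of $s$ is at most $2\exp[-(\alpha/192-c)\kappa_0n/\ell]$. This is at most $1/(2L)$ for small $c$, because $n/\ell\ge1/c$.

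In both cases, the $L$ laws of the training data dominate a common measure of mass at least $1/2$.

### B.3 Knowing $s$ Is Valuable

Let $S_s(\pi)=n(\lambda+\Delta)-r(\mathcal P_s;\pi)$, and define $S^0_s(\pi)$ in the same way from $\mathcal P^0_s$. Under $\mathcal P_s^0$, all arms except $i_*$ have mean at most $\lambda$. In particular, $S^0_s\ge0$.

If $s$ is uniform, then $b$ is independent of $i_*$. Since $M\ge4$, Lemma 11 gives $L^{-1}\sum_sS_s^0(\pi)\ge n\Delta/2$ for every $\pi$. Integrate this over the common measure from Appendix B.2. For some $s$, the learner trained on $\mathcal P_s$ satisfies $\mathbb E[S_s^0(\hat\pi)]\ge n\Delta/4$. No mean exceeds $\lambda+\Delta+|t|$. So (2) yields
$$
\mathbb E[S_s(\hat\pi)]\ge(1-\gamma)n\Delta/4-n\gamma t_0 . \tag{3}
$$

Now we define a policy $\pi_s$. It pulls each key arm $\lceil5/t_0^2\rceil$ times and estimates its sign by majority. It finds the $a$ for which the support of $Q_a$ is nearest to the estimated signs. Then it runs MOSS on group $a-s$. Its regret under $\mathcal P_s^0$ has three parts.

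- Reading the key takes at most $6n/A^2$ rounds. Each costs at most $2t_0+\Delta\le33A\Delta$.
- Each sign is wrong with probability at most $e^{-10}$, by Hoeffding's inequality. Decoding fails only if more than $k/40$ signs are wrong. By Markov's inequality, this has probability at most $40e^{-10}<0.002$. A failure costs at most $n\Delta$.
- On the correct group, MOSS has regret at most $49\sqrt{Mn/L}=392\,n\Delta/\sqrt L$.

Hence $S_s^0(\pi_s)\le n\Delta(198/A+0.002+392/\sqrt L)\le n\Delta/16$ for large $L$ and $A$. The policy pulls only arms with mean at least $1/2-|t|$. So (2) yields
$$
S_s(\pi_s)\le n\Delta/16+n\gamma(2t_0+\Delta). \tag{4}
$$
Subtract (4) from (3). For $\Pi=\{\pi_s:s\in\mathbb Z_L\}$, we obtain
$$
\mathcal E(\Pi)\ge n\Delta(3/16-50A\gamma)\ge n\Delta/8\ge\sqrt{Kn}/128. \qquad ∎
$$

## Appendix C: Proof of Proposition 3

Let $\Delta=\sqrt{K/n}/8$, let $q>K$ be a large prime, and let $\eta\in(0,1/2)$ be small. For $s\in\mathbb Z_K$, the prior $\mathcal P_s$ draws an arm $i_*$ uniformly. It then draws a uniformly random polynomial $P$ over $\mathbb F_q$ of degree at most $\ell$ whose coefficient of degree $\ell$ is $(i_*+s)\bmod K$.

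Each pull generates a Bernoulli *base reward* $B$, with mean $1/2+\Delta$ for arm $i_*$ and $1/2$ otherwise. Arms $2,\dots,K$ pay $B$. Arm $1$ pays $(1-\eta)B+\eta\xi$, where $\xi\in[0,1]$ encodes $(X,P(X))$ injectively for a fresh uniform $X\in\mathbb F_q$. Both $B$ and $\xi$ can be read from this reward. The total reward is within $n\eta$ of the total base reward.

The values of $P$ at any $\ell$ distinct points are independent and uniform. So the law of the tables does not depend on $s$. For uniform $s$, the polynomial $P$ is independent of $i_*$. By Lemma 11, for some $s$ the expected base reward of the learner is at least $n\Delta/4$ below $n(1/2+\Delta)$.

A policy that knows $s$ can pull arm $1$ for $\ell+1$ rounds, interpolate $P$, and commit to $i_*$. It fails only if two evaluation points coincide. Its base reward is short by at most $n\Delta/8+n\Delta(\ell+1)^2/q$. The resulting lower bound on the excess regret tends to $n\Delta/8=\sqrt{Kn}/64$ as $q\to\infty$ and $\eta\to0$. ∎

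## Appendix D: Proof of Theorem 4

A *source* is a function $\rho\ge0$ on binary strings with $\rho(x)=\rho(x0)+\rho(x1)$. Its *mass* is $\rho(\emptyset)$. Nonnegative combinations of sources are sources. For any policy and any sources $\rho_1,\dots,\rho_K$,
$$
\sum_h\pi(h)\prod_i\rho_i(x_i)=\prod_i\rho_i(\emptyset), \tag{5}
$$
where the sum is over $n$-round histories. To see this, sum out the last reward, then the last arm, and repeat.

**One arm.** We write $\mathbf i$ for the imaginary unit. For $y\ge0$, let $q_y(x)$ be the mean of $p_v(x)$, where $v=|u(\phi+\mathbf iy)|/\cosh y$ and $\phi$ is uniform on $[0,2\pi]$. By Lemma 7(a), $1-v=|1-u(\phi+\mathbf iy)|/\cosh y$. Thus $q_y$ is a source of mass one, and $q_0=q$.

The $c_k(x)$ are the Fourier coefficients of $\phi\mapsto p_{u(\phi)}(x)$. Shifting the contour of integration by $\pm\mathbf iy$ gives
$$
|c_k(x)|\le e^{-|k|y}(\cosh y)^{|x|}\,q_y(x). \tag{6}
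$$
Let $\tilde p_i(x)=\mathbb E[\hat p_i(x)]$ and $N=|x|\le n$. If $N\le\ell$, then $\tilde p_i(x)=p_{\mu_i}(x)$. Otherwise, $\tilde p_i(x)$ is the expansion of $p_{\mu_i}(x)$ without the at most $2n$ terms with $k^2>2N\Lambda$. Apply (6) at $y_N=\sqrt{2\Lambda/N}$ and use $\cosh y\le e^{y^2/2}$. Each omitted term is at most $e^{-\Lambda}q_{y_N}(x)$ in absolute value. In both cases,
$$
|\tilde p_i(x)-p_{\mu_i}(x)|\le\zeta(x):=2ne^{-\Lambda}\sum_{N'=1}^nq_{y_{N'}}(x),
$$
and $\zeta$ is a source of mass $2n^2e^{-\Lambda}=\varepsilon/(2n)$.

**Bias.** Given the table, Algorithm 1 outputs $h$ with probability $\pi(h)\prod_i\rho_i(x_i)$, and every $\rho_i$ is positive. The rows of the table are independent. Therefore,
$$
\mathbb E[WF(H)]=\sum_h\pi(h)F(h)\prod_i\tilde p_i(x_i).
$$
Expand the product and use (5) to get
$$
\begin{aligned}
\sum_h\pi(h)\Big|\prod_i\tilde p_i(x_i)-\prod_ip_{\mu_i}(x_i)\Big|
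&\le\sum_h\pi(h)\Big(\prod_i(p_{\mu_i}+\zeta)(x_i)-\prod_ip_{\mu_i}(x_i)\Big)\\
&=\Big(1+\frac{\varepsilon}{2n}\Big)^K-1\le\varepsilon .
\end{aligned}
$$

**Weight.** An arm with at most $\ell$ pulls contributes a factor of at most $1+1/K$ to $|W|$. Now consider an arm with $N>\ell$ pulls. The retained indices satisfy $|k|\le\sqrt{2n\Lambda}\le\ell/2$, so there are at most $2n$ of them. Lemma 8 gives $|U_k|\le4e^{4N\Lambda/\ell}$, and (6) at $y=0$ gives $|c_k(x)|\le q(x)$. So the factor of this arm is at most
$$
8n(K+1)e^{4N\Lambda/\ell}\le e^{5N\Lambda/\ell},
$$
because $8n(K+1)\le16n^2\le e^\Lambda$. The numbers of pulls sum to $n$, which gives the bound on $|W|$. ∎

## Appendix E: Proof of Theorem 5

Let $\Phi(\phi)=f(u(\phi_1),\dots,u(\phi_K))$ and $y=D/(4n)$. By Lemma 7(c), $|\Phi|\le M:=e^{ny^2/2}$ whenever all $|\operatorname{Im}\phi_i|\le y$. Note that $D/(8K)\le w\le D/(4K)$.

**Blocks.** Let $\psi(s)=\max\{0,1-|s|\}$. For $J\in\mathbb Z^K$, obtain $\Phi_J$ from $\Phi$ by multiplying its $k$-th Fourier coefficient by $\prod_i\psi(k_i/w-J_i)$. The integer shifts of $\psi$ sum to one, so $\Phi=\sum_J\Phi_J$.

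The map $\Phi\mapsto\Phi_J$ is a convolution with a product of modulated Fejér kernels, each of $L^1$ norm one. Therefore, $|\Phi_J|\le1$ at real arguments, and $|\Phi_J|\le M$ whenever all $|\operatorname{Im}\phi_i|\le y$.

If $J_i\neq0$, let $z_i=\exp[\mathbf i\operatorname{sign}(J_i)\phi_i]$. As a function of $z_i$, the block $\Phi_J$ is $z_i^{(|J_i|-1)w}$ times a polynomial. Apply the maximum principle to this polynomial on $|z_i|\le e^y$, one variable at a time. At real arguments, this gives
$$
|\Phi_J|\le Me^{-yw\,a(J)},\qquad a(J)=\sum_i\max\{0,|J_i|-1\}. \tag{7}
$$

**Retained blocks.** For $j\in\mathcal J$, let $g_j$ be the sum of the at most $2^K$ blocks with $|J_i|=j_i$ for all $i$. It is real and even in each $\phi_i$. Hence it is a polynomial in $\mu$, with the stated degrees and bound. Every $j\in\mathcal J$ satisfies $\sum_i(j_i+1)\le8K$, so $|\mathcal J|\le\binom{8K}{K}\le(8e)^K$.

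**Omitted blocks.** An omitted $J$ has $w\sum_i(|J_i|+1)>D$, and thus $w\,a(J)>D-2Kw\ge D/2$. By (7),
$$
|f-g|\le Me^{-yD/4}\sum_{J\in\mathbb Z^K}e^{-yw\,a(J)/2}=e^{-D^2/(32n)}\Big(1+\frac{2}{1-e^{-yw/2}}\Big)^K .
$$
Finally, $yw/2\ge D^2/(64Kn)\ge1$, so the last bracket is below $5$. ∎

## Appendix F: Proof of Theorem 6

**Priors.** Let
$$
N=\lfloor n/2\rfloor,\quad d=\min\big\{3\ell+1,\lceil\sqrt{12\ell\log(256m)}\rceil\big\},\quad \varepsilon=\tfrac14e^{-2d^2/N},\quad \delta=\frac{\varepsilon}{4\sqrt n}.
$$
Then $N\ge24\ell$ and $3\le d\le N/2$. Draw $j$ uniformly from $\{0,\dots,2d-1\}$, and let $u=u(\pi j/d)$ and $\tau=(-1)^j=\chi_d(u)$. For $s\in\{\pm1\}$, the prior $\mathcal P_s$ sets
$$
\sigma=s\tau,\qquad\mu_1=u,\qquad\mu_2=u+\sigma\delta u(1-u).
$$
All other means are zero. Given $\tau$, the angle $\pi j/d$ is uniform on $d\ge3$ equally spaced points. Hence $\mathbb E[u\mid\tau]=1/2$ and $\mathbb E[u(1-u)\mid\tau]=1/8$.

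**Policies that know $s$.** By Lemma 8, $N$ pulls of arm $1$ yield $G\in[-1,1]$ with $\mathbb E[G\mid u]=\varepsilon\tau$. The policy $\pi_s$ makes these pulls. It then commits to arm $2$ with probability $(1+sG)/2$, and to arm $1$ otherwise. Thus
$$
r(\mathcal P_s;\pi_s)-\frac n2=(n-N)\,\mathbb E\Big[\frac{1+\varepsilon\sigma}{2}\,\sigma\delta u(1-u)\Big]\ge\frac{n\delta\varepsilon}{32}. \tag{8}
$$

**Arbitrary policies.** Let $T_2$ be the number of pulls of arm $2$, and let $g_s(\pi)=\mathbb E[\sigma\delta u(1-u)T_2]$ under $\mathcal P_s$. Then $r(\mathcal P_s;\pi)\le n/2+g_s(\pi)$ and $|g_s(\pi)|\le n\delta/8$.

Fix $u$. The bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ shows that the divergence between the two possible laws of arm $2$ is at most $8\delta^2u(1-u)\le2\delta^2$. By the chain rule and Pinsker's inequality, changing $\sigma$ changes $\mathbb E[T_2\mid u,\sigma]$ by at most $n\delta\sqrt n$. Therefore,
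$$
\frac{g_+(\pi)+g_-(\pi)}{2}\le\frac{\delta}{16}\,n\delta\sqrt n=\frac{n\delta\varepsilon}{64}. \tag{9}
$$

**Training data.** A reward of arm $2$ can be generated from $\sigma$ and two $\mathrm{Ber}(u)$ flips. Output their common value if they agree, and a $\mathrm{Ber}((1+\sigma\delta)/2)$ sample otherwise. So a table can be generated from $\sigma$ and $3\ell$ flips, by a rule that does not involve $s$.

The sign $\sigma$ is uniform under both priors. Hence the total variation distance between the two laws of a table is at most that between the laws of $3\ell$ flips given $\tau=1$ and given $\tau=-1$. The latter equals $\max_f\mathbb E[\tau f(u)]$ over $3\ell$-pull statistics $f$ of one arm.

The expectation $\mathbb E[\tau f(u)]$ is the sum of the Fourier coefficients of $f(u(\phi))$ at the odd multiples of $d$. It vanishes if $d=3\ell+1$. Otherwise $d^2\ge12\ell\log(256m)$, and Lemma 7(c) bounds it by $4e^{-d^2/(6\ell)}$. So the distance $\gamma$ between the laws of all $m$ tables is either zero or satisfies
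$$
\gamma\le4me^{-d^2/(6\ell)}\le\tfrac1{64}e^{-d^2/(12\ell)}\le\varepsilon/16 .
$$

**Conclusion.** Let $\mathbb E_s$ denote the expectation over training under $\mathcal P_s$. By (9) and $|g_-|\le n\delta/8$,
$$
\frac{\mathbb E_+[g_+(\hat\pi)]+\mathbb E_-[g_-(\hat\pi)]}{2}\le\frac{n\delta\varepsilon}{64}+\frac{\gamma n\delta}{8}\le\frac{3n\delta\varepsilon}{128}.
$$
Comparing with (8), we get $\mathcal E(\{\pi_+,\pi_-\})\ge n\delta\varepsilon/128=2^{-13}\sqrt n\,e^{-4d^2/N}$. The claim follows from $d^2=O(\ell\min\{\ell,\log(2m)\})$. ∎

## Appendix G: Technical Lemmas

**Lemma 7.** *The following hold at complex arguments.*

*(a) $|u(\phi)|+|1-u(\phi)|=\cosh(\operatorname{Im}\phi)$.*

*(b) If a polynomial $g$ of degree at most $d$ satisfies $|g|\le1$ on $[0,1]$, then $|g(u(\phi))|\le e^{d|\operatorname{Im}\phi|}$.*

*(c) If $f$ is an $n$-pull statistic and all $|\operatorname{Im}\phi_i|\le y$, then $|f(u(\phi_1),\dots,u(\phi_K))|\le e^{ny^2/2}$. For one arm, the $k$-th Fourier coefficient of $f(u(\phi))$ is at most $e^{-k^2/(2n)}$ in absolute value.*

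*Proof.* The left side of (a) is $|\cos(\phi/2)|^2+|\sin(\phi/2)|^2=1+2\sinh^2(\operatorname{Im}\phi/2)$.

Part (b) is Bernstein's classical bound. With $z=e^{\mathbf i\phi}$, the function $z^dg(u(\phi))$ is a polynomial in $z$ bounded by one on the unit circle, and thus on the disc. This covers $\operatorname{Im}\phi\ge0$, and $u$ is even.

For (c), fix the internal randomness, so that the procedure is a binary tree of depth at most $n$. By (a), the absolute values of the two edge weights at any node sum to at most $\cosh y$. Hence $|f|\le(\cosh y)^n\le e^{ny^2/2}$. The coefficient bound follows by shifting the contour by $y=|k|/n$. ∎

**Lemma 8.** *Let a real polynomial $g$ have degree at most $d_i$ in $\mu_i$ and satisfy $|g|\le1$ on $[0,1]^K$. Let $N_i\ge\max\{2d_i,1\}$. Then the unbiased estimate of $g(\mu)$ based on the numbers of ones in $N_i$ pulls of each arm $i$ is bounded in absolute value by $\prod_i4\exp[2d_i^2/N_i]$.*

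*Proof.* Start with one arm, and write $g(u)=\sum_vb_v\binom Nvu^v(1-u)^{N-v}$. The estimate is $b_v$ when $v$ ones are seen. We have $b_0=g(0)$ and $b_N=g(1)$. For $0<v<N$, let $p=v/N$ and $z=1-p+pe^{\mathbf it}$. Then
$$
b_v\binom Nvp^v(1-p)^{N-v}=\frac1{2\pi}\int_{-\pi}^{\pi}z^N g(pe^{\mathbf it}/z)\,e^{-\mathbf ivt}\,dt .
$$
Let $s=2\sqrt{p(1-p)}\,|\sin(t/2)|$, so that $|z|^2=1-s^2$. Write $pe^{\mathbf it}/z=u(\phi)$. Lemma 7(a) gives $\cosh(\operatorname{Im}\phi)=1/|z|$, that is, $e^{|\operatorname{Im}\phi|}=\sqrt{(1+s)/(1-s)}$. By Lemma 7(b), the absolute value of the integrand is at most
$$
(1-s^2)^{(N-d)/2}(1+s)^d\le e^{-Ns^2/4+ds}\le e^{2d^2/N}e^{-Ns^2/8}.
$$
Since $|\sin(t/2)|\ge|t|/\pi$, the average of $e^{-Ns^2/8}$ is at most $\sqrt{\pi/(2Np(1-p))}$. A standard Stirling bound [9, Chapter 10, Lemma 7] states that
$$
\binom Nvp^v(1-p)^{N-v}\ge(8Np(1-p))^{-1/2}.
$$
Therefore, $|b_v|\le\sqrt{4\pi}\,e^{2d^2/N}\le4e^{2d^2/N}$.

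The coefficient $b_v$ is linear in $g$. With several arms, it is thus a polynomial in the remaining means with the same degree bounds, and we repeat the argument. ∎

**Lemma 9.** *Let $r=\lfloor k/20\rfloor$ and $L\le2^{0.4k}$. There are $L$ distributions on $\{\pm1\}^k$ such that any $r$ coordinates are independent and uniform under each of them, and their supports are at pairwise Hamming distance greater than $r$.*

*Proof.* This is the Gilbert–Varshamov argument. A ball of radius $r$ in $\mathbb F_2^k$ has at most $2^{0.3k}$ points, because the binary entropy of $1/20$ is below $0.3$. Take a maximal linear code with minimum distance greater than $r$. The balls of radius $r$ around its words cover the space, so it has at least $2^{0.7k}$ words.

Its dual $\mathcal C$ has at most $2^{0.3k}$ words, and any $r$ coordinates are independent and uniform on each coset of $\mathcal C$. At most $2^{0.6k}$ points lie within distance $r$ of a coset. So we can greedily choose $L$ cosets at pairwise distance greater than $r$, and take the uniform distribution on each. ∎

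**Lemma 10.** *Let $0<t_0<1/2$, and let $r$ and $D$ be integers with $1\le r\le D\le r/(15t_0)$. There is a signed measure $\omega$ on $[-1/2,1/2]$ with*
$$
\int t^j\,d\omega=-t_0^j\quad(r<j\le D),\qquad \int d|\omega|\le e^{-r},\qquad\int|t|\,d|\omega|\le e^{-r}t_0 .
$$

*Proof.* Let $V$ be the span of $t^r,\dots,t^D$. Take $p\in V$ with $\max_{[-1/2,1/2]}|p|=1$. For complex $t$, write $1/2+t=u(\phi)$. By Lemma 7(a),
$$
\cosh^2(\operatorname{Im}\phi)\le2\big(|1/2+t|^2+|1/2-t|^2\big)=1+4|t|^2 .
$$
So $|\operatorname{Im}\phi|\le2|t|$, and Lemma 7(b) gives $|p(t)|\le e^{2D|t|}$. This is at most $e^r$ on the circle $|t|=e^2t_0$, because $2e^2<15$. The maximum principle for $p(t)/t^r$ now gives $|p(t)|\le e^{-r}$ for $|t|\le t_0$.

In particular, the maximum of $|p|$ on $[-1/2,1/2]$ is attained on $S=\{t:t_0\le|t|\le1/2\}$. So the functional $p\mapsto-p(t_0)$ has norm at most $e^{-r}$ on $V\subset C(S)$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\omega'$ on $S$ with $\int d|\omega'|\le e^{-r}$. The measure $d\omega=(t_0/t)\,d\omega'$ has all three properties. ∎

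**Lemma 11** (after [2]). *Suppose that $M\ge2$ Bernoulli arms have mean $\lambda\ge1/2$, except for a uniformly random arm $i_*$ with mean $\lambda+\Delta\le3/4$, where $\Delta=\sqrt{M/n}/8$. Suppose that all other sources of observations are independent of these arms. Then any policy pulls $i_*$ at most $n/M+n/4$ times in expectation.*

*Proof.* Let $T_i$ count the pulls of arm $i$. Let $\mathbb E_i$ condition on $i_*=i$, and let $\mathbb E_0$ refer to all $M$ means being $\lambda$. Since $\mathrm{kl}(\lambda,\lambda+\Delta)\le8\Delta^2$, the chain rule and Pinsker's inequality give
$$
\mathbb E_i[T_i]\le\mathbb E_0[T_i]+2n\Delta\sqrt{\mathbb E_0[T_i]}.
$$
Average over $i$, and use Jensen's inequality and $\sum_i\mathbb E_0[T_i]\le n$. ∎
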